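# Does the Power-Law Cutoff for Binary Feature Screening Need the Power Law?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Guan ranked $p$ binary features by the weighted mean squared deviation and cut the ranking where the next $m$ scores look straightest on a doubly logarithmic plot. The rule presumes that the irrelevant scores follow a power law. We analyze it when the irrelevant features are independent, $3\le m\le p^{1-\epsilon}$, and the candidate model sizes range from at most $m/2$ below to at most $m$ above the true size. First, suppose that the irrelevant features have Zipf frequencies, the true model is fixed with strong signals, and the sample size $n$ is large enough relative to $m$ and $\log p$. Then the power law holds, but the rule is inconsistent for every such $m$. Second, suppose that the largest irrelevant variance is bounded away from zero and nearly attained by many features, and that $\log p=o(n^{3/7})$. Then the plot is slightly curved, and for strong signals the rule is consistent if and only if $(\log m)^3/\log p\to\infty$. In this design we also find the limit law of the selection error and, for $p^{o(1)}$ relevant features, the sharp signal threshold. Lastly, a small modification is consistent in both designs when the signals are strong and $m\to\infty$.

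**Keywords:** feature screening; Pearson correlation coefficient; phase transition; power-law distribution; selection consistency; weighted mean squared deviation

## 1. Introduction

Feature screening ranks a large number of features by a marginal score and retains the leading ones. Since Fan and Lv [1], many scores have been shown to separate relevant from irrelevant features, including scores for categorical and binary data [2,3]. The separating threshold is unknown in practice, so the model size must be estimated, for example by the maximum ratio criterion of [2]. Wang and Guan [4] introduced the weighted mean squared deviation (WMSD) together with a different cutoff. They slide a window of $m$ ordered scores down the ranking and find the position at which log score and log rank have the largest absolute Pearson correlation. Their motivation was that large irrelevant scores in text data appear to follow a power law. They left the theory of this rule open.

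Related questions have been studied in tail analysis. Perline [5] showed that the top of a sample from an exponential-type distribution can imitate a power law. Least squares on the doubly logarithmic plot was analyzed in [6,7], and the correlation coefficient of the exponential probability plot in [8]. The threshold rule of Clauset et al. [9] chooses the *lower* end of a power-law range, and its random limits were studied in [10,11]. The *upper* end is treated by Bhattacharya et al. [12], who count outliers by a sequential test of prescribed level, and by Zou et al. [13], who estimate a number of missing extremes. These works do not cover the maximization of a correlation over shifts of the ranks. To the best of our knowledge, no consistency theorem or limit law is available for the cutoff of [4].

In this study, we ask whether the power law is the reason that the cutoff works. For independent irrelevant features, and in the two designs specified below, the answer is no. Zipf frequencies produce the power law, and the rule is then inconsistent. Comparable frequencies produce a slightly curved plot, and this curvature makes the rule consistent once $\log m$ exceeds $(\log p)^{1/3}$ in order, provided the signals are strong enough. Longer windows need stronger signals, and we determine how much stronger.

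Section 2.1 recalls the rule and lists the conditions. Sections 2.2 and 2.3 treat the two designs, and Section 2.4 gives a modified cutoff. Section 3 contains numerical illustrations, and Section 4 concludes. All proofs are in the appendices.

## 2. Methodology

### 2.1. WMSD and the Power-Law Cutoff

Let $(X_i,Y_i)_{1\le i\le n}$ be independent identically distributed observations with $X_i\in\{0,1\}^p$ and $Y_i\in\{0,1\}$. Write $\pi=P(Y_i=1)$, $\theta_{kj}=P(X_{ij}=1\mid Y_i=k)$, $\theta_j=P(X_{ij}=1)$ and $\omega_j=\pi(1-\pi)(\theta_{1j}-\theta_{0j})^2$. The true model is $\mathcal T=\{j:\omega_j>0\}$, of size $d_0\ge1$. With class sizes $n_1$ and $n_0$, the WMSD statistic is

$$
\hat\omega_j=\hat\pi(1-\hat\pi)(\hat\theta_{1j}-\hat\theta_{0j})^2,\qquad 
\hat\pi=\frac{n_1+2}{n+4},\qquad 
\hat\theta_{kj}=\frac{1+\sum_{i:Y_i=k}X_{ij}}{n_k+2}.
$$

Order the scores as $\hat\omega_{(1)}\ge\dots\ge\hat\omega_{(p)}$. Let $r_d$ be the Pearson correlation of $(\log j)_{1\le j\le m}$ and $(\log\hat\omega_{(d+j-1)})_{1\le j\le m}$, with $r_d=0$ if it is undefined. The cutoff of [4] is

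$$
\hat d=\operatorname*{argmax}_{d_{\min}\le d\le d_{\max}}|r_d|-1, \tag{1}
$$

and $\widehat{\mathcal M}$ consists of the $\hat d$ leading features. Ties are broken by the smaller index. We call the rule *consistent* if $P(\widehat{\mathcal M}=\mathcal T)\to1$.

Limits are taken as $n\to\infty$, and the parameters may depend on $n$. Fix $0<\epsilon<1$. The following conditions are assumed in all theorems.

**(C1)** We have $p\to\infty$ and $\epsilon\le\pi\le1-\epsilon$. The variables $Y_i$ and $X_{ij}$, $j\notin\mathcal T$, are mutually independent.

**(C2)** We have $3\le m\le p^{1-\epsilon}$, $\ d_0+1-m/2\le d_{\min}\le d_0$ and $d_0+2\le d_{\max}\le d_0+1+m$.

The relevant features may depend arbitrarily on each other and on the irrelevant ones. The constraints on the search range hold for $d_{\min}=1$ and $d_{\max}=m$ whenever $m\ge4$ and $d_0\le m/2$. They also hold in all simulations of [4].

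### 2.2. Comparable Frequencies: Two Phase Transitions

Let $\sigma^2=\max_{j\notin\mathcal T}\theta_j(1-\theta_j)$. The *flat design* is defined as follows.

**(F)** We have $\log p=o(n^{3/7})$ and $\sigma^2\ge\epsilon$. At least $p/(\log p)^{1/\epsilon}$ irrelevant features satisfy $\theta_j(1-\theta_j)\ge\sigma^2-1/\log p$.

This covers a common frequency and frequencies spread evenly over an interval. The remaining irrelevant features may be arbitrarily rare. We measure the signal by

$$
\rho_n=\frac{n\min_{j\in\mathcal T}\omega_j}{2\sigma^2\log p}.
$$

The signal assumption of [4], under which $\min_{j\in\mathcal T}\omega_j$ is bounded away from zero, gives $\rho_n\to\infty$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process. For $\lambda\ge0$, define

$$
D_k=\sum_{j=1}^\infty\Big(\log^2\frac{\Gamma_{j+k}}{j}-\log^2\frac{\Gamma_j}{j}\Big),\qquad 
K_\lambda=\operatorname*{argmin}_{k\ge0}\Big(D_k+\frac{\lambda k}{3}\Big). \tag{2}
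$$

Almost surely, the series converges and the minimizer exists and is unique (Appendix A.3).

**Theorem 1.** *Assume (C1), (C2), (F) and $\rho_n\to\infty$. Then the following results hold.*

*(1) The rule (1) is consistent if and only if $(\log m)^3/\log p\to\infty$.*

*(2) If $m\to\infty$, $d_{\max}-d_0\to\infty$ and $(\log m)^3/\log p\to\lambda<\infty$, then $P(\mathcal T\subseteq\widehat{\mathcal M})\to1$ and $\hat d-d_0$ converges in distribution to $K_\lambda$.*

*(3) We have $0<P(K_\lambda=0)<1$ for every $\lambda\ge0$, and $P(K_\lambda\neq0)\sim e^{-\sqrt{\lambda/3}}$ as $\lambda\to\infty$.*

The limit law does not involve the frequencies or the class proportions.

**Remark 1.** The exponent 3 has a simple informal explanation. Selecting one irrelevant feature removes its squared residual from the fit and moves every later point by one rank. On a straight plot, both effects are bounded random variables, and either can win. Under (F), for $\log m=o(\log p)$, the point of rank $j$ lies about $\log^2(m/j)/(2\log p)$ away from the fitted line. The move pushes it about $1/j$ further away. The extra cost is therefore about $\sum_{j\le m}\log^2(m/j)/(j\log p)\approx(\log m)^3/(3\log p)$.

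Curvature also makes it attractive to leave a relevant feature inside the window. This causes a second transition. For $0\le\beta<1$, define

$$
\rho^*(\beta)=(1-\beta)\exp\left\{\frac{\beta+\sqrt{2\beta-\beta^2+2(1-\beta)\log(1-\beta)}}{1-\beta}\right\}. \tag{3}
$$

**Theorem 2.** *Assume (C1), (C2), (F), $\log d_0=o(\log p)$, $\rho_n\to\rho$, $\log m/\log p\to\beta$ and $(\log m)^3/\log p\to\infty$. Then*

$$
P(\widehat{\mathcal M}=\mathcal T)\to\begin{cases}1,&\rho>\rho^*(\beta),\\ 0,&\rho<\rho^*(\beta).\end{cases}
$$

*If $\rho<1$, then with probability tending to one no cutoff of the WMSD ranking yields $\mathcal T$.*

The last statement is the familiar $2\log p$ barrier for marginal rankings; see [14] for the regression analogue. The function $\rho^*$ increases from $\rho^*(0)=1$. Hence, under the conditions of Theorem 2, a window with $(\log p)^{1/3}\ll\log m\ll\log p$ attains the same threshold as an oracle that knows $d_0$. The choice $m=\lceil e^{\sqrt{\log p}}\rceil$ is an example.

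### 2.3. Zipf Frequencies: A True Power Law

WMSD is not standardized by the variance of a feature. A power law for the frequencies can therefore pass to the irrelevant scores, in the manner of Breiman's lemma [15]. The *Zipf design* is defined as follows.

**(Z)** The set $\mathcal T$ is fixed and $\min_{j\in\mathcal T}\omega_j\ge\epsilon$. For constants $c_0,\gamma>0$, we have $\theta_j=c_0j^{-\gamma}\le1-\epsilon$ for all $j\notin\mathcal T$. Moreover, $m^\gamma(\log p)^2\le n^{1-\epsilon}$.

Let $G$ be a standard normal variable and $\mu=E|G|^{2/\gamma}$.

**Theorem 3.** *Assume (C1), (C2) and (Z). Then the following results hold.*

*(1) If $m\to\infty$, there is $\eta>0$ such that*

$$
\max_{1\le i\le2m}\ i^{\eta}\left|\log\frac{n\hat\omega_{(d_0+i)}}{c_0\mu^\gamma\, i^{-\gamma}}\right|=O_p(1).
$$

*In addition, $P(\mathcal T\subseteq\widehat{\mathcal M})\to1$ and $\hat d-d_0=O_p(1)$.*

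*(2) For every sequence $m$, bounded or not, $\limsup_{n\to\infty}P(\widehat{\mathcal M}=\mathcal T)<1$.*

Part (1) proves the power law that motivated the rule. Part (2) shows that no admissible window gives exact selection in this design.

### 2.4. A Modified Cutoff

For growing windows and strong signals, the errors above come from windows that fit only slightly better than the correct one. This suggests taking the first window that fits almost as well as the best:

$$
\tilde d=\min\Big\{d:\ r_d^2\ge\max_{d'}r_{d'}^2-\frac{\log m}{m}\Big\}-1, \tag{4}
$$

where $d$ and $d'$ range from $d_{\min}$ to $d_{\max}$.

**Theorem 4.** *Assume (C1), (C2) and $m\to\infty$. The rule (4) is consistent in each of the following cases:*

*(1) (Z) holds;*

*(2) (F) holds and $\rho_n\to\infty$;*

*(3) (F) holds, $\log d_0=o(\log p)$, $\log m/\log p\to\beta$ and $\rho_n\to\rho>\rho^*(\beta)$.*

## 3. Numerical Illustrations

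No new simulations are reported here. Table 1 evaluates Formula (3). The price of a long window is small for small $\beta$, but it grows quickly beyond $m=\sqrt p$.

**Table 1.** The signal threshold for windows $m=p^{\beta+o(1)}$.

| $\beta$ | 0 | 1/10 | 1/4 | 1/3 | 1/2 | 2/3 | 3/4 |
|---|---|---|---|---|---|---|---|
| $\rho^*(\beta)$ | 1 | 1.03 | 1.16 | 1.32 | 2.19 | 8.07 | 36.3 |

The simulations of [4] use $m=100$ and irrelevant frequencies proportional to $j^{-0.2}$. Multiplying the rate called FNR in their Table 1 by $p-d_0$ gives the mean number of irrelevant features selected. In their four balanced settings, this number is at most about 0.1 at $n=2000$. It *rises* to about 0.6, 1.0, 0.2 and 0.7 at $n=5000$, where almost all relevant features are found. In their unbalanced settings, more relevant features are still missed at $n=5000$, and the number is at most about 0.2. These finite-sample figures agree qualitatively with Theorem 3.

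## 4. Conclusions

For independent irrelevant features in the two designs studied, the power-law cutoff owes its consistency to a departure from the power law. It is inconsistent in the Zipf design. In the flat design, it has one transition at $\log m\asymp(\log p)^{1/3}$ and another at the signal level $\rho^*(\beta)$. A tolerance of $\log m/m$ removes the first transition for growing windows and also repairs the Zipf case. Three questions remain open. First, dependent irrelevant features are not covered. Second, we do not know whether the condition $\log p=o(n^{3/7})$ can be weakened. Last, the finite-sample performance of (4) has not been examined.

## Appendix A. Proofs of Theorems 1–4

### Appendix A.1. Notation and Three Lemmas

Write $L=\log p$, $\ell=\log m$, $u_i=\log(m/i)$, $t_{jk}=\log(1+k/j)$ and $\sigma_j^2=\theta_j(1-\theta_j)$. The letters $c,C$ denote positive constants that may change from line to line.

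We condition on labels with $|n_1/n-\pi|\le n^{-1/4}$. This event has probability tending to one, and all estimates are uniform over such labels. Let $\alpha_i=1/(n_1+2)$ if $Y_i=1$, and $\alpha_i=-1/(n_0+2)$ otherwise. Put

$$
Z_j=\frac{\hat\theta_{1j}-\hat\theta_{0j}}{\|\alpha\|_2},\qquad 
S_j=\sum_{i=1}^n\frac{\alpha_i}{\|\alpha\|_2}\{X_{ij}-E(X_{ij}\mid Y_i)\}.
$$

The weights in $S_j$ are $O(n^{-1/2})$, and their squares sum to one. Direct calculation gives $Z_j^2=\{1+O(1/n)\}n\hat\omega_j$, with a factor that does not depend on $j$. Also,

$$
Z_j=S_j\pm\{1+o(1)\}\sqrt{n\omega_j}+O(n^{-1/2}), \tag{A1}
$$

where the last two terms are nonrandom. The inequalities of Hoeffding and Bernstein give

$$
P(|S_j|>x)\le2e^{-2x^2}\ \ (\text{all } j),\qquad 
P(|S_j|>x)\le2\exp\Big(\frac{-x^2}{2\sigma_j^2+Cxn^{-1/2}}\Big)\ \ (j\notin\mathcal T). \tag{A2}
$$

We also use the Berry–Esseen theorem [16]. It states that a sum of independent centered variables with total variance one has Kolmogorov distance from $G$ at most $C$ times the sum of the third absolute moments.

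In each design we choose a decreasing affine function of the log score. Let $v_1\le v_2\le\cdots$ be its values on the irrelevant features, and $v_0\ge v_{-1}\ge\cdots$ its values on the relevant ones. Define

$$
Q_k=\min_{a,b}\sum_{j=1}^m(a+bv_{j+k}-\log j)^2 .
$$

If $v_0\le v_1$, which is necessary for $\widehat{\mathcal M}=\mathcal T$, then

$$
Q_k=\Sigma_m(1-r_{d_0+k+1}^2),\qquad \Sigma_m=\sum_{j=1}^m\Big(\log j-\frac{\log m!}{m}\Big)^2. \tag{A3}
$$

Thus $\hat d-d_0$ minimizes $Q_k$ over a subset of $[-m/2,m]$ containing $-1,0,1$. Note that $\Sigma_m\sim m$ as $m\to\infty$.

The first lemma is deterministic.

**Lemma A1.** *Let $m\to\infty$, and let $(v_i)$ be nondecreasing. For constants $M>0$ and $0<\eta\le1/4$, suppose that*

$$
v_i=\log i+H(u_i)+\varepsilon_i,\qquad|\varepsilon_i|\le M(i^{-\eta}+\delta),\qquad1\le i\le2m. \tag{A4}
$$

*Suppose also that one of two cases holds.*

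- *Straight case: $H=0$, $\delta=0$, and we set $B=\infty$.*
- *Curved case: $B\to\infty$, $\ell=O(B)$, $\delta B^{2/3}\to0$, $H(0)=H'(0)=0$, and $H''(u)=\{1+o(1)\}B/(B+u)^2$ uniformly on $[-1,\ell]$.*

*Put $\lambda_n=\ell^3/B$ and $A=2\int_0^\ell H$, and fix $c_1>0$.*

*(1) If $1\le k\le m$ and $k(1+\lambda_n)\to\infty$, then $Q_k-Q_0\to\infty$.*

*(2) If $k\ge1$ is fixed and $\lambda_n\to\lambda<\infty$, then*

$$
Q_k-Q_0=\frac{\lambda k}{3}+\sum_{j=1}^m(t_{jk}^2+2t_{jk}\varepsilon_{j+k})-\sum_{i=1}^k\varepsilon_i^2+o(1).
$$

*(3) If $-v_0\ge\sqrt A+c_1\ell$, then eventually $Q_k-Q_0\ge c_1^2\ell^2/2$ for all available $k\in[-m/2,-1]$.*

*(4) If $|v_0|\le\sqrt A-c_1\ell$, then eventually $Q_{-1}<Q_0$.*

The lemma applies to every sequence of arrays with a given $M$, so its conclusions are uniform over those arrays. It can therefore be used when (A4) holds with $M=O_p(1)$. Applying parts (1) and (2) along subsequences to the minimizer gives

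$$
\operatorname*{argmin}_{k\ge0}Q_k=O_p(1),\qquad Q_0-\min_{k\ge0}Q_k=O_p(1), \tag{A5}
$$

for any admissible search range. If $\lambda_n\to\infty$, this minimizer is zero with probability tending to one.

**Lemma A2.** *Let $m\to\infty$, $\delta\to0$ and $0<\eta\le1/4$. Let $\tau_j\in(0,\infty]$ be independent, with order statistics $\tau_{(1)}\le\tau_{(2)}\le\cdots$, and let $N(t)=\#\{j:\tau_j<t\}$. Suppose that $1/\tau_{(1)}=O_p(1)$ and $|EN(t)-t|\le C(t^{1-\eta}+\delta t)$ for $1\le t\le4m$. Then*

$$
\max_{1\le i\le2m}\frac{|\log(\tau_{(i)}/i)|}{i^{-\eta}+\delta}=O_p(1).
$$

**Lemma A3.** *Assume (C1) and (C2).*

*(1) Under (F), put $W_j=Z_j^2/(2\sigma^2)$ and $\delta=\sqrt{L/n}+1/L$, so that $\delta L^{2/3}\to0$. There is a smooth function $\Psi$ such that, uniformly for $\epsilon L/2\le w\le2L$,*

$$
\sum_{j\notin\mathcal T}P(W_j>w)=\{1+O(\delta)\}pe^{-\Psi(w)},
$$

*with $\Psi(w)=w+o(L)$, $\Psi'(w)=1+o(1)$ and $\Psi''(w)=o(1/L)$.*

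*(2) Under (Z), put $\tau_j=\mu(c_0/Z_j^2)^{1/\gamma}$. Then $\max_{j\notin\mathcal T}Z_j^2=O_p(1)$. Moreover, for some $0<\eta\le\min(\gamma,1/4)$,*

$$
\Big|\sum_{j\notin\mathcal T}P(\tau_j<t)-t\Big|\le Ct^{1-\eta},\qquad1\le t\le4m.
$$

The lemmas are proved in Appendix B.

### Appendix A.2. The Scores in the Flat Design

Extend $\Psi$ to an increasing bijection of the real line, and put $\tau_j=pe^{-\Psi(W_j)}$ for $j\notin\mathcal T$. Lemma A3 gives $EN(t)=\{1+O(\delta)\}t$ for $p^{-1/3}\le t\le4m$, and also for every fixed $t>0$. For fixed $t$, (A1) and (A2) give $\max_jP(\tau_j<t)\to0$. By the Poisson limit theorem for independent rare events, for every fixed $J$,

$$
(\tau_{(1)},\dots,\tau_{(J)})\Rightarrow(\Gamma_1,\dots,\Gamma_J). \tag{A6}
$$

In particular, $\max_{j\notin\mathcal T}W_j/L\to1$ in probability.

Put $B=\log(p/m)\in[\epsilon L,L]$ and $f(u)=\log\Psi^{-1}(B+u)$. Uniformly on $[-\epsilon L/4,\ \ell+L/2]$, Lemma A3 gives

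$$
f(u)=\log(B+u)+o(1),\qquad f'(u)=\frac{1+o(1)}{B+u},\qquad f''(u)=-\frac{1+o(1)}{(B+u)^2}.
$$

Choose the affine function of the log score, and the function $H$, as

$$
v=\ell-\frac{\log W-f(0)}{f'(0)},\qquad H(u)=u-\frac{f(u)-f(0)}{f'(0)}.
$$

The $i$-th largest irrelevant score has $\log W=f(u_i-\hat\xi_i)$, where $\hat\xi_i=\log(\tau_{(i)}/i)$. Hence

$$
v_i=\log i+H(u_i)+\varepsilon_i,\qquad \varepsilon_i=\frac{f(u_i)-f(u_i-\hat\xi_i)}{f'(0)}.
$$

If $m\to\infty$, Lemma A2 and the mean value theorem give (A4) in the curved case, with $\eta=1/4$ and $M=O_p(1)$. If $\ell=o(L)$, including bounded $m$, then $\varepsilon_i=\hat\xi_i+o_p(1)$ for each fixed $i$.

Next consider the relevant features. By (A2), $\max_{j\in\mathcal T}|S_j|=O_p(\sqrt{\log(2d_0)})$. Thus (A1) gives $\min_{j\in\mathcal T}W_j/L\to\rho$ in probability. This holds if $\rho_n\to\rho=\infty$, or if $\rho_n\to\rho<\infty$ and $\log d_0=o(L)$.

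Suppose that $\ell/L\to\beta$ and $\rho>0$. Put $\kappa=\beta/(1-\beta)$ and

$$
h=\kappa-\log(1+\kappa),\qquad g=\Big[2\int_0^\kappa\{x-\log(1+x)\}\,dx\Big]^{1/2}.
$$

Integrating $H''$ twice gives $H(u)=\{1+o(1)\}\{u-B\log(1+u/B)\}$ on $[0,\ell]$. Consequently,

$$
\ell/B\to\kappa,\qquad\sqrt A/B\to g,\qquad -v_0/B\to\log\rho-h\ \text{ in probability}. \tag{A7}
$$

Evaluating the integral shows that $h+g=\log\rho^*(\beta)$. The derivative of $x-\log(1+x)$ is less than one, so $g^2>h^2$ when $\beta>0$.

If $m\to\infty$ and $\rho>\rho^*(\beta)$, including $\rho=\infty$, then (A7) allows us to apply Lemma A1(3). For some $c>0$,

$$
P\Big(v_0<v_1,\ \min_{k<0}Q_k\ge Q_0+c\ell^2\Big)\to1. \tag{A8}
$$

When $\rho_n\to\infty$, convergence of $\ell/L$ is not needed, since we may pass to subsequences.

### Appendix A.3. Proof of Theorem 1

*The limit variable.* Put $\xi_i=\log(\Gamma_i/i)$ and $M_0=\sup_{i\ge2}i^{1/4}|\xi_i|$. Chernoff's bound gives $P(|\xi_i|>x)\le2\exp\{-ix^2/(2+x)\}$. Hence, as $x\to\infty$,

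$$
P(M_0>x)\le2\sum_{i\ge2}\exp\Big(-\frac{\sqrt i\,x^2}{2+x}\Big)=O(e^{-4x/3}). \tag{A9}
$$

So $M_0$ is finite almost surely, the series in (2) converges, and

$$
D_k=\sum_{j\ge1}(t_{jk}^2+2t_{jk}\xi_{j+k})-\sum_{i\le k}\xi_i^2\ \ge\ k\log^22-CM_0k^{3/4}-\xi_1^2-M_0^2\sum_{i=2}^ki^{-1/2}. \tag{A10}
$$

Thus $D_k\to\infty$. Let $k<k'$ and condition on $(\Gamma_i)_{i\ge k+2}$. Then $D_{k'}-D_k$ is a constant minus $\log^2\Gamma_{k+1}$, and $\Gamma_{k+1}$ has a density. Therefore the minimizer $K_\lambda$ is unique almost surely.

*Part (3).* Write $D_1=S-\xi_1^2$. Here $S$ depends only on $(\Gamma_i)_{i\ge2}$, and $|S|\le C(1+M_0)$. Given these variables, $\Gamma_1$ is uniform on $(0,\Gamma_2)$. Hence

$$
P(D_1+\lambda/3<0)>0. \tag{A11}
$$

In the other direction, (A10) shows that $K_\lambda=0$ if $\sup_{i\ge1}i^{1/4}|\xi_i|\le x$ for a small enough $x\in(0,1)$. This event has positive probability. Indeed, by the law of the iterated logarithm, for large $J$ there is probability at least $1/2$ that $|\Gamma_i-\Gamma_J-(i-J)|\le xi^{3/4}/4$ for all $i>J$. Independently, there is positive probability that $|\Gamma_i-i|\le x/4$ for all $i\le J$. These two events imply the required bound.

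Now let $y=\sqrt{\lambda/3}\to\infty$ and $\mathcal E=\{M_0\le0.8y\}$. By (A9), $P(\mathcal E^c)=o(e^{-y})$. On $\mathcal E$, for large $y$ and all $k\ge2$, (A10) gives

$$
D_k+ky^2\ge0.64y^2+k(0.36y^2-Cy)-\xi_1^2\ge1.21y^2-\xi_1^2.
$$

Since $P(|\xi_1|>1.1y)=o(e^{-y})$, only $k=1$ contributes at order $e^{-y}$. Also $P(\xi_1>y/2)=o(e^{-y})$. Therefore

$$
P(K_\lambda\ne0)=E\Big[\min\big\{1,\ e^{-\sqrt{y^2+S}}/\Gamma_2\big\};\ \mathcal E\Big]+o(e^{-y}).
$$

On $\mathcal E$, the quantity $|\sqrt{y^2+S}-y|\le|S|/y$ is bounded, and it tends to zero almost surely. Dominated convergence and $E(1/\Gamma_2)=1$ prove part (3).

*Part (2).* Note that $\ell^3/B$ and $\ell^3/L$ have the same limits in $[0,\infty]$. In Lemma A1(2), the terms with $j>J$ contribute $O_p(J^{-1/4}+\delta\ell)$, and $\delta\ell\to0$ because $\ell=O(L^{1/3})$. By (A6) and (A10), jointly for finitely many $k\ge0$,

$$
Q_k-Q_0\Rightarrow D_k+\lambda k/3. \tag{A12}
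$$

Negative shifts are excluded by (A8), the minimizer is tight by (A5), and $K_\lambda$ is unique. This proves part (2).

*Part (1).* If $\ell^3/L\to\infty$, then (A8) and Lemma A1(1) give consistency. Otherwise, take a subsequence on which $\ell^3/L\to\lambda<\infty$ and either $m\to\infty$ or $m$ is constant.

If $m\to\infty$, then (A11) and (A12) give $\liminf P(Q_1<Q_0)>0$.

If $m$ is constant, let $\mathcal O$ be the set of increasing vectors $(v_1,\dots,v_{m+1})$ for which $Q_1<Q_0$. This set is open and invariant under adding a constant. It is nonempty: take $v_{j+1}=\log j$ for $1\le j\le m$, so that $Q_1=0$, and note that $Q_0=0$ for at most one value of $v_1$ because $m\ge3$. By (A6), $(v_i)_{i\le m+1}\Rightarrow(\log\Gamma_i)_{i\le m+1}$, whose density is positive on all increasing vectors. Again $\liminf P(Q_1<Q_0)>0$.

In both cases, (A3) shows that the rule is inconsistent. ∎

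### Appendix A.4. Proof of Theorem 2

If $\rho>\rho^*(\beta)$, use (A8) and Lemma A1(1).

If $\rho<1$, then by Appendix A.2 some irrelevant feature outranks some relevant one with probability tending to one. No cutoff then yields $\mathcal T$.

If $1\le\rho<\rho^*(\beta)$, then $\beta>0$ and $-g<-h\le\log\rho-h<g$. By (A7), for some $c_1>0$ we have $|v_0|\le\sqrt A-c_1\ell$ with probability tending to one. The event $\widehat{\mathcal M}=\mathcal T$ requires $v_0\le v_1$ and $Q_0\le Q_{-1}$. By Lemma A1(4), its probability tends to zero. ∎

### Appendix A.5. Proof of Theorem 3

Take $v=\log\tau$, with $\tau$ from Lemma A3(2). By (A1), $v_0=-\gamma^{-1}\log n+O_p(1)$, whereas $v_1$ is bounded below in probability. Also $\gamma\ell\le(1-\epsilon)\log n$. Hence $v_0<v_1$ and $-v_0\ge\ell$ with probability tending to one.

*Part (1).* Let $m\to\infty$. Lemma A2 gives (A4) in the straight case, with $M=O_p(1)$. This proves the displayed power law, because $Z_j^2=\{1+O(1/n)\}n\hat\omega_j$ and $m^\eta\le n$. Since $A=0$, Lemma A1(3) gives (A8). Together with (A5), this proves the other two assertions.

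*Part (2).* It suffices to bound the failure probability away from zero along subsequences on which $m\to\infty$ or $m$ is constant.

Let $m\to\infty$, and set aside the first irrelevant feature $j_1$. This changes $EN(t)$ by at most one, so Lemma A2 applies to the others. For some constant $M$, their order statistics satisfy $|\log(\tau'_{(i)}/i)|\le Mi^{-\eta}$ for all $i\le2m$, with probability at least $1/2$. Fix $M'>M$. By the central limit theorem, the independent event $-2M'\le\log\tau_{j_1}\le-M'$ has probability bounded away from zero.

On the intersection of these events, $\tau_{(1)}=\tau_{j_1}$ and $\tau_{(i+1)}=\tau'_{(i)}$. Thus (A4) holds with $\varepsilon_1^2\ge M'^2$ and $|\varepsilon_{i+1}|\le(M+1)i^{-\eta}$. Lemma A1(2) gives

$$
Q_1-Q_0\le C(M)-M'^2+o(1),
$$

where $C(M)$ does not depend on $M'$. This is negative for large $M'$.

Let $m$ be constant. Choose $x$ so that $P(v_1>x)\ge1/2$ for large $n$. The set $\mathcal O$ of Appendix A.3 contains an open set of vectors with all coordinates below $x$. By the central limit theorem, the values $\log\tau_j$ of the first $m+1$ irrelevant features lie in this open set with probability bounded away from zero. Independently, all other irrelevant values exceed $x$ with probability at least $1/2$. On the intersection, $Q_1<Q_0$. ∎

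### Appendix A.6. Proof of Theorem 4

In all three cases, (A5) and (A8) hold. By (A3), $\tilde d-d_0$ is the smallest $k$ with $Q_k\le\min_{k'}Q_{k'}+\Sigma_m\ell/m$. The tolerance $\Sigma_m\ell/m\sim\ell$ tends to infinity and is $o(\ell^2)$. Hence, with probability tending to one, $k=0$ qualifies and no negative $k$ does. ∎

## Appendix B. Proofs of the Lemmas

### Appendix B.1. Proof of Lemma A1

Put $U_i=2+u_i$, which exceeds one for $i\le2m$, and $\Delta=1/B+m^{-\eta}+\delta\to0$. In the curved case, on $[-1,\ell]$,

$$
0\le H(u)\le C\min(u^2/B,\ |u|),\qquad|H'(u)|\le C|u|/B.
$$

For $0\le u\le\ell$ we also have $H(u)\ge cu^2/B$ and $0\le H'(u)\le1-c$. All these bounds hold trivially in the straight case.

**Step 1: Normalization.** Let $x_i=\log(i/m)$. The Gram matrix of $(1,x_i)_{i\le m}$, divided by $m$, tends to the invertible Gram matrix of $(1,\log x)$ on $(0,1)$. By (A4), $v_i-\ell-x_i$ has root mean square $O(\Delta)$ over $i\le2m$.

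Let $\hat a,\hat b$ be the least squares coefficients of $x_i$ on $(1,v_i-\ell)$ over $1\le i\le m$. The preceding facts give $|\hat a|+|\hat b-1|=O(\Delta)$. Put $z_i=\hat a+\hat b(v_i-\ell)$ for all indices, and $e_i=z_i-x_i$ for $i\ge1$. Then, for $1\le i\le2m$,

$$
e_i=H(u_i)+\varepsilon_i+O(\Delta U_i),\qquad|e_i|+|z_i|\le CU_i. \tag{A13}
$$

Moreover, $\sum_{i\le2m}e_i^2=o(m)$, and the normal equations give

$$
\sum_{i\le m}e_i=\sum_{i\le m}z_ie_i=0,\qquad Q_0=\sum_{i\le m}e_i^2. \tag{A14}
$$

Finally, $Q_k=\min_{a,b}\sum_{j\le m}(a+bz_{j+k}-x_j)^2$.

**Step 2: Large shifts.** If $k/m\to q>0$, convergence of the Gram matrices gives

$$
\frac{Q_k}{m}\to\min_{a,b}\int_0^1\{a+b\log(x+q)-\log x\}^2dx>0.
$$

If $k/m\to-q<0$, discard the first $|k|$ terms. Since $q\le1/2$,

$$
\liminf\frac{Q_k}{m}\ge\min_{a,b}\int_0^{1-q}\{a+b\log x-\log(x+q)\}^2dx>0.
$$

In both cases $Q_k-Q_0\ge cm$ eventually. By passing to subsequences, we may now assume $s=|k|=o(m)$.

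**Step 3: Elementary sums.** Put $u=\log(m/s)\to\infty$, $V=1+u^3/B$ and $t_j=t_{js}$. Then

$$
\Delta u^2=o(V), \tag{A15}
$$

because $u^2/B\le V/u$, $m^{-\eta}\ell^2\to0$ and, in the curved case, $\delta u^2\le\delta B^{2/3}V$.

For $j\le s$, use $U_j=2+u+\log(s/j)$ and $\log(s/j)\le t_j\le1+\log(s/j)$. For $j>s$, use $t_j\le s/j$. These inequalities give

$$
\sum_{j\le s}U_j^2(1+t_j)+\sum_{j\le m}U_jt_j\le Csu^2,\qquad 
\sum_{j\le m}j^{-\eta}t_j\le Cs^{1-\eta},\qquad 
s\log^22\le\sum_{j\le m}t_j^2\le Cs. \tag{A16}
$$

Since $|(H^2)'(x)|\le Cx^2/B$, they also give

$$
\sum_{i\le s}H(u_i)^2=sH(u)^2+O(su^2/B). \tag{A17}
$$

We next claim that

$$
\sum_{j=1}^{m}t_jH(u_{j+s})\quad\text{and}\quad\sum_{j=1}^{m-s}t_jH(u_j)\quad\text{both equal}\quad s\int_0^uH+O(su^2/B). \tag{A18}
$$

The terms with $j\le s$ contribute $O(su^2/B)$ by (A16). For $j>s$, the values of $H$ are $O(u^2/B)$, and $t_j$ is within $s^2/j^2$ of both $s/j$ and $s/(j+s)$. Hence each sum is within $O(su^2/B)$ of $s\sum_{s<i\le m}H(u_i)/i$. The summand is decreasing in $i$, so comparison with an integral proves (A18).

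**Step 4: Positive shifts.** Let $k=s$. At $(a,b)=(0,1)$ the residuals are $e_{j+s}+t_j$. By (A13), (A14) and (A16), their inner products with the regressors $1$ and $z_{j+s}$ are $O(su^2)$. The normalized Gram matrix has the same invertible limit as in Step 1, since $z_{j+s}-x_j$ has root mean square $o(1)$. Optimizing $(a,b)$ therefore lowers the sum of squares by

$$
O(s^2u^4/m)=O(su^4e^{-u})=o(s).
$$

Also $\sum_{m<i\le m+s}e_i^2=o(s)$. Thus

$$
Q_s-Q_0=\sum_{j\le m}(t_j^2+2t_je_{j+s})-\sum_{i\le s}e_i^2+o(s).
$$

Insert (A13). The terms involving $\Delta U_i$, and the products $H(u_i)\varepsilon_i$ with $i\le s$, contribute $O(\Delta su^2)$. By (A15), (A17) and (A18),

$$
Q_s-Q_0=s\Big\{2\int_0^uH-H(u)^2\Big\}+\sum_{j\le m}(t_j^2+2t_j\varepsilon_{j+s})-\sum_{i\le s}\varepsilon_i^2+o(sV). \tag{A19}
$$

The expression in braces equals $2\int_0^uH(1-H')$, which is at least $cu^3/B$. By (A15) and (A16), the terms involving $\varepsilon$ are $O(s^{1-\eta})+o(sV)$. Hence

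$$
Q_s-Q_0\ge csV-Cs^{1-\eta}
$$

for large $n$. If $s\to\infty$, this tends to infinity. If $s$ is bounded and $\lambda_n\to\infty$, then $V\to\infty$, and it again tends to infinity. This proves part (1).

If $s$ is fixed and $\lambda_n\to\lambda<\infty$, then $u=\ell+O(1)$ and $\ell=o(B)$. The expression in braces tends to $\lambda/3$ and $V$ is bounded, so (A19) proves part (2).

**Step 5: Negative shifts.** Let $k=-s$. The terms with positive indices contribute

$$
R(a,b)=\sum_{i=1}^{m-s}(a+bz_i-x_{i+s})^2.
$$

At $(0,1)$ the residuals are $e_i-t_i$, so $R(0,1)=o(m)$. As in Step 4, optimization lowers $R$ by only $o(s)$. Expanding the square and using (A13), (A16) and (A18) gives

$$
\min_{a,b}R(a,b)=R(0,1)+o(s)=Q_0-2s\int_0^uH+o(s\ell^2). \tag{A20}
$$

Note that $2\int_0^uH\le A=O(\ell^2)$, with equality in the first inequality when $s=1$.

For part (4), take $s=1$. Since $|v_0|=O(\ell)$, we have $z_0-x_1=v_0+o(\ell)$. Hence

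$$
Q_{-1}-Q_0\le R(0,1)+(z_0-x_1)^2-Q_0=v_0^2-A+o(\ell^2)\le-\{c_1^2+o(1)\}\ell^2.
$$

For part (3), suppose that $Q_{-s}<Q_0+c_1^2\ell^2/2$ along a subsequence. Then $Q_{-s}=o(m)$, and $s=o(m)$ by Step 2. The optimal coefficients satisfy $R(a,b)=o(m)$. Since $R(0,1)=o(m)$ too, invertibility of the limiting Gram matrix forces $(a,b)\to(0,1)$. For $j\le s$ we have $x_j\ge-\ell$ and $v_{j-s}\le v_0\le-\sqrt A-c_1\ell$. Therefore

$$
x_j-a-bz_{j-s}\ge\sqrt A+c_1\ell+o(\ell),\qquad1\le j\le s.
$$

Adding these $s$ squared residuals to (A20) yields

$$
Q_{-s}-Q_0\ge s\{(\sqrt A+c_1\ell)^2-A+o(\ell^2)\}\ge\{c_1^2+o(1)\}\ell^2,
$$

which is a contradiction. ∎

### Appendix B.2. Proof of Lemma A2

Independence gives $\operatorname{Var}N(t)\le EN(t)\le Ct$. Apply Chebyshev's inequality at the fourth powers in $[1,4m]$ and at $4m$. Outside an event of probability $C/M^2$, we have $|N(t)-EN(t)|\le Mt^{3/4}$ at all these points. Their spacing near $t$ is $O(t^{3/4})$, so monotonicity gives

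$$
|N(t)-t|\le M'(t^{1-\eta}+\delta t),\qquad1\le t\le4m,
$$

with $M'$ depending on $M$.

Put $t_\pm=i\{1\pm4M'(i^{-\eta}+\delta)\}$. For large $n$ and $i_0(M')\le i\le2m$, both points lie in $[i/2,2i]$, and $N(t_-)<i<N(t_+)$. Hence $t_-\le\tau_{(i)}<t_+$. For $i<i_0$, use $\tau_{(1)}\le\tau_{(i)}\le2i_0$ and $1/\tau_{(1)}=O_p(1)$. ∎

### Appendix B.3. Proof of Lemma A3

*Part (1).* Irrelevant features with $\sigma_j^2<\sigma^2/2$ contribute at most $2pe^{-3w/2}$, by (A1) and (A2). For the others we use Cramér's exponential tilting [16].

Let $\psi_j$ be the cumulant generating function of $S_j/\sigma_j$, and $I_j$ its Legendre transform. We have $\psi_j''(0)=1$ and $|\psi_j'''|\le Cn^{-1/2}$ on the real line. Thus, for $|x|=O(\sqrt L)$,

$$
I_j''(x)=1+O(\delta),\qquad I_j'(x)=x\{1+O(\delta)\},\qquad I_j(x)=\tfrac12x^2\{1+O(\delta)\}.
$$

Let $x\asymp\sqrt L$ be positive, and tilt by $y=I_j'(x)$. Under the tilted law, $\zeta=S_j/\sigma_j-x$ is a sum of independent centered variables bounded by $Cn^{-1/2}$. Its variance is $1+O(\delta)$, and

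$$
P(S_j/\sigma_j>x)=e^{-I_j(x)}E_y\big[e^{-y\zeta};\ \zeta>0\big].
$$

The function inside the expectation has total variation 2. By the Berry–Esseen theorem, replacing $\zeta$ by a normal variable of the same variance costs $O(n^{-1/2})$. Mills' ratio then shows that the expectation equals $\{1+O(\delta)\}\varphi(0)/x$, where $\varphi$ is the standard normal density. The lower tail is treated in the same way. The shift $O(n^{-1/2})$ in (A1) changes each tail by a factor $1+O(\delta)$.

Put $a_j=\sigma^2/\sigma_j^2\in[1,2]$ and $x=\sqrt{2a_jw}$. We have shown that

$$
P(W_j>w)=\{1+O(\delta)\}\sum_{\pm}e^{-J_{j\pm}(w)},\qquad J_{j\pm}(w)=I_j(\pm x)+\log\frac{x}{\varphi(0)}.
$$

Since $\delta L=o(L^{1/3})$, differentiation with respect to $w$ gives

$$
J_{j\pm}=a_jw+O(L^{1/3}),\qquad J_{j\pm}'=a_j+O(\delta),\qquad J_{j\pm}''=O(\delta/L).
$$

In the last formula, the leading terms of $I_j''(\pm x)a_j^2/x^2$ and $\mp I_j'(\pm x)a_j^2/x^3$ cancel.

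Define $\Psi$ by $pe^{-\Psi(w)}=\sum_{j,\pm}e^{-J_{j\pm}(w)}$, summing over the irrelevant features with $\sigma_j^2\ge\sigma^2/2$. By (F), at least $p/L^{1/\epsilon}$ of them have $a_j=1+O(1/L)$. Hence $\Psi(w)=w+O(L^{1/3})$. In particular, the features set aside at the start have relative contribution $O(e^{-cL})=O(\delta)$.

Let $\langle\cdot\rangle$ denote the average with weights proportional to $e^{-J_{j\pm}(w)}$. The indices with $a_j>1+L^{-3/5}$ have total weight at most $\exp\{-cL^{2/5}+O(L^{1/3})\}$. Therefore

$$
\langle(J'-1)^2\rangle=O(L^{-6/5}+\delta^2)=o(1/L).
$$

It follows that $\Psi'=\langle J'\rangle=1+o(1)$ and $\Psi''=\langle J''\rangle-\langle(J'-\langle J'\rangle)^2\rangle=o(1/L)$.

*Part (2).* For $j\notin\mathcal T$ and $nw$ larger than a constant, (A1) and (A2) give

$$
P(Z_j^2>w)\le2e^{-cw/\theta_j}+2e^{-c\sqrt{nw}}. \tag{A21}
$$

Summing over $j$ and using $L=o(\sqrt n)$ shows that $\max_{j\notin\mathcal T}Z_j^2=O_p(1)$.

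The event $\tau_j<t$ is the event $Z_j^2>w$ with $w=c_0(\mu/t)^\gamma$. Its Gaussian counterpart has probability

$$
q_j=P(\theta_jG^2>w)=P\big(t|G|^{2/\gamma}/\mu>j\big),
$$

and $t-1\le\sum_{j\ge1}q_j\le t$.

Let $J=t^{1+\nu}$ for a small $\nu\in(0,\epsilon)$. By (C2), $J\le p$ for large $n$. For $t\le4m$, condition (Z) gives $nw\ge cn^\epsilon L^2$. Thus, by (A21) and the Gaussian tail bound, the indices $j>J$ contribute $O(1)$ to both $\sum_jP(\tau_j<t)$ and $\sum_jq_j$. The indices in $\mathcal T$ contribute $O(1)$ to the second sum.

For irrelevant $j\le J$, use (A1), the Berry–Esseen theorem and $\sigma_j^2=\theta_j(1-\theta_j)\ge\epsilon\theta_j$. They give

$$
|P(\tau_j<t)-q_j|\le C\{\theta_j+(n\theta_j)^{-1/2}\}.
$$

Since $n\ge ct^{\gamma(1+\epsilon)}$, these errors sum to at most

$$
Ct^{(1+\nu)\{1-\min(\gamma,1/2)\}}+Ct^{\,1+\nu(1+\gamma/2)-\gamma\epsilon/2}.
$$

Both exponents are less than one when $\nu$ is small. ∎
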